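# A Short Soundness Proof for Polynomial Lazy Streett Supermartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy Streett supermartingales are certificates for almost-sure $\omega$-regular properties that may take negative values. Takisaka, Qing and Zhang proved that polynomial ones are sound over program MDPs whose sampling distributions are relatively well-behaved. We give a short, self-contained proof of their theorem. It caps one non-negative process and sums a one-step inequality, and it needs no martingale convergence theorem, Borel–Cantelli lemma or fractional-power transform. With a different cap, the argument also shows that a degree-$k$ certificate is sound over any program MDP whose sampling distributions have finite $2k$-th moments. This assumption is strictly weaker than relative well-behavedness.

## 1 Introduction

**Background: certificates that may become negative.** A ranking supermartingale proves almost-sure termination by being non-negative and decreasing in expectation [3]. Streett supermartingales carry this idea over to $\omega$-regular properties [1, 9]. Synthesis tools look for such certificates among linear or polynomial templates, where global non-negativity can be hard to meet. This has motivated certificates that are non-negative only on part of the state space [4, 13]. The *lazy Streett supermartingales* (lazy SSMs) of Takisaka, Qing and Zhang [12] are of this kind.

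**Challenge: rare but very negative values.** Such certificates are unsound in general [4, 13]. Consider a loop whose $t$-th iteration, for $t\ge1$, exits with probability $2^{-(t+1)}$. Let the certificate be $0$ inside the loop and $-2^{t+1}$ after an exit at iteration $t$. Its expected decrease is $1$ per iteration, yet the loop runs forever with probability at least $1/2$.

The main theorem of [12] rules this out for polynomial certificates over *program MDPs*, provided the sampling distributions are *relatively well-behaved*. Its proof, the only earlier one we know, transforms a lazy SSM $\eta$ into a non-negative certificate $(\eta^+)^\theta$ for a modified Streett condition. This involves choosing the exponent $\theta$, constructing a new decrease function, and proving a separate soundness theorem for the resulting certificate.

**Contributions.** We prove the same theorem (Theorem 4.2) without that transformation. Table 1 compares the two arguments. Our proof is contained in Section 4 and uses no result of [12]. Its probabilistic tools are the basic rules of conditional expectation, bounded convergence and continuity of measure.

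| Task | Proof in [12] | This paper |
|---|---|---|
| Negative values are unlikely | Exponent $\theta$ found by Jensen's inequality and calculus (Lemma 5.9) | The hypothesis is applied directly |
| Negative values are likely | Conditional Borel–Cantelli argument and a modified Streett pair | The capped process is at most $1$ |
| Antitone decrease $c$ | $c$ is smoothed, and a new antitone $\hat c$ is derived | $c$ is added back unchanged |
| Passing to infinite runs | Soundness of antitone SSMs via Doob's convergence theorem (Theorem 5.8) | One telescoping sum |

*Table 1. Steps of the two soundness proofs.*

As a supplement, we show that a degree-$k$ lazy SSM over a program MDP is sound whenever the sampling distributions have finite $2k$-th moments (Theorem 5.1). This covers every bounded-support distribution, as well as normal, exponential and Poisson distributions.

Section 2 explains the two ideas of the proof, and Section 3 fixes definitions. Section 4 proves soundness. Section 5 gives the extension to finite moments, and Section 6 treats multi-dimensional certificates. Sections 7 and 8 contain related work and the conclusion.

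## 2 Summary of Technical Key Points

### 2.1 From Streett Conditions to Boundedness

Let $Z_t$ be the positive part of the certificate at time $t$, plus all the decrease that the ranking condition has demanded so far. A run that violates the Streett condition is asked to decrease infinitely often. Either the certificate is unbounded on that run, or the demanded amounts have an infinite sum. In both cases $Z_t$ is unbounded.

A violating run also stays, from some time on, in the region $G$ where the certificate is non-negative and constrained. It therefore suffices to show that $Z_t$ is almost surely bounded on runs that settle in $G$.

### 2.2 Paying for Upward Drift with Exit Probability

Taking the positive part creates upward drift. We control it by passing to $\min\{Z_t/M,1\}$, whose drift inside $G$ is at most $K$ times the probability of leaving $G$ at that step. When that probability is small, this follows from relative well-behavedness. When it is large, this follows from the cap.

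The constant $K$ does not depend on $M$. The total drift between time $n$ and the first exit is thus at most $K$ times the probability that the first exit occurs at a finite time after $n$. That probability tends to $0$ as $n\to\infty$.

## 3 Preliminaries

**Notations.** We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $x\wedge y=\min\{x,y\}$. We let $\inf\emptyset=\infty$. The definitions in this section are those of [12].

### 3.1 Program MDPs

A *Markov decision process* (MDP) $\mathcal M=(S,A,P,S_I)$ has measurable spaces $S$ of states and $A$ of actions, a transition kernel $P$, and a set $S_I$ of initial states. The *pre-expectation* of a measurable $f:S\to\mathbb R$ is $\mathbb X_af(s)=\int f\,dP(s,a)$. A condition on $\mathbb X_af(s)$ includes the requirement that this integral exists in $[-\infty,\infty]$. An *invariant* is a measurable set $\mathsf{Inv}\supseteq S_I$ with $P(s,a)(\mathsf{Inv})=1$ for all $s\in\mathsf{Inv}$ and $a\in A$.

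**Definition 3.1 (program MDP).** An MDP is a *program MDP* if $S=L\times\mathbb R^d$ with $L$ finite, and there are finitely many distributions on $L$ and on $\mathbb R$, called *constructs*, such that each $P(s,a)$ has one of the following forms.

1. It is a point mass.
2. It draws the location from a construct on $L$ and gives all variables fixed values.
3. It draws one variable from a construct on $\mathbb R$ and gives the location and the other variables fixed values.

The fixed values may be arbitrary measurable functions of $(s,a)$. We call the constructs on $\mathbb R$ the *sampling distributions*.

An initial state and a scheduler determine a random sequence $s_0,a_0,s_1,a_1,\ldots$ of states and actions. Let $\mathcal F_t$ be generated by $s_0,a_0,\ldots,s_t,a_t$. Given $\mathcal F_t$, the state $s_{t+1}$ has distribution $P(s_t,a_t)$.

A *Streett pair* $(S_{\mathsf{Fin}},S_{\mathsf{Inf}})$ consists of two disjoint measurable subsets of $S$, and $S_{\mathsf{Any}}$ is the complement of their union. A run *violates* the pair if it visits $S_{\mathsf{Fin}}$ infinitely often and $S_{\mathsf{Inf}}$ only finitely often. The MDP *satisfies the pair almost surely* if violation has probability $0$ for every initial state and scheduler.

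### 3.2 Relatively Well-Behaved Distributions

**Definition 3.2 ([12, Definition 4.8]).** A distribution $q$ on $\mathbb R$ is *relatively well-behaved* (over polynomials) if, for every multivariate polynomial $g$ and index $i$, there are $C_1\in(0,1)$ and $C_2>0$ with the following property. Whenever $f$ is obtained from $g$ by fixing all variables except the $i$-th,

$$q(f<0)\le C_1\quad\Longrightarrow\quad\int f^-\,dq\;\le\;C_2\cdot q(f<0)\cdot\int f\,dq. \tag{1}$$

## 4 Soundness of Lazy Streett Supermartingales

After stating the theorem, we proceed in three steps:

- We prove a boundedness criterion for stochastic processes (Lemma 4.3).
- We restate relative well-behavedness as a bound on the pre-expectation of $\eta^+$ (Lemma 4.4).
- We apply both to the process $Z_t$ of Section 2.

### 4.1 Definition and Theorem Statement

**Definition 4.1 (lazy SSM map [12, Definition 5.1]).** A measurable $\eta:S\to\mathbb R$ is a *lazy SSM map* for $(S_{\mathsf{Fin}},S_{\mathsf{Inf}})$ if there are an invariant $\mathsf{Inv}$ and a non-increasing $c:[0,\infty)\to(0,\infty)$ such that the following hold for all $a\in A$.

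- For $s\in\mathsf{Inv}\cap S_{\mathsf{Fin}}$, we have $\eta(s)\ge0$ and $\mathbb X_a\eta(s)\le\eta(s)-c(\eta(s))$.
- For $s\in\mathsf{Inv}\cap S_{\mathsf{Any}}$, we have $\mathbb X_a\eta(s)\le\eta(s)$. If moreover $\eta(s)<0$, then $P(s,a)(\eta<0)=1$ (*stability at negativity*).

Over a program MDP, $\eta$ is *polynomial* if $\eta(\ell,\cdot)$ is a polynomial for every $\ell\in L$.

**Theorem 4.2 ([12, Theorem 5.2]).** *Let $\mathcal M$ be a program MDP whose sampling distributions are relatively well-behaved. If there is a polynomial lazy SSM map for $(S_{\mathsf{Fin}},S_{\mathsf{Inf}})$, then $\mathcal M$ satisfies this pair almost surely.*

For a lazy SSM map $\eta$, we write

$$G=\{s\in\mathsf{Inv}\setminus S_{\mathsf{Inf}}\mid\eta(s)\ge0\},\qquad \Delta(s)=\mathbf 1_{S_{\mathsf{Fin}}}(s)\cdot c(\eta^+(s)).$$

Definition 4.1 then gives

$$\mathbb X_a\eta(s)\le\eta(s)-\Delta(s)\qquad\text{for all }s\in G,\ a\in A. \tag{2}$$

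### 4.2 A Boundedness Criterion for Stochastic Processes

A *cap* is a continuous non-decreasing function $h:[0,\infty)\to[0,1]$ with $h(0)=0<h(1)$. In this section we need only $h(z)=z\wedge1$.

**Lemma 4.3.** *Let $(Z_t)$ be a $[0,\infty)$-valued process adapted to a filtration $(\mathcal F_t)$, and let $E_t\in\mathcal F_t$ be events. Suppose there are a cap $h$ and a constant $K\geq 0$ such that, for all $t$ and all $M>0$,*

$$\mathbb E[h(Z_{t+1}/M)\mid\mathcal F_t]\;\le\;h(Z_t/M)+K\cdot\mathbb P(E_{t+1}^{\,c}\mid\mathcal F_t)\qquad\text{a.s. on }E_t. \tag{3}$$

*Then, with probability $1$, if $E_t$ occurs for all large $t$ then $\sup_tZ_t<\infty$.*

*Proof.* Fix $m\in\mathbb N$. Let $\tau$ be the first $t\ge m$ at which $E_t$ fails, and let $B=\{\tau=\infty,\ \sup_tZ_t=\infty\}$. As there are countably many $m$, it suffices to show $\mathbb P(B)=0$.

Take $n\ge m$ and $M>0$, and put

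$$U_t=h(Z_t/M),\qquad\rho=\inf\{t\ge n\mid t\ge\tau\text{ or }Z_t\ge M\}.$$

For $t\ge n$, the event $\{\rho>t\}$ belongs to $\mathcal F_t$ and is contained in $\{\tau>t\}\subseteq E_t$. Integrating (3) over it gives

$$\mathbb E[U_{\rho\wedge(t+1)}-U_{\rho\wedge t}]\;\le\;K\cdot\mathbb P(\{\rho>t\}\cap E_{t+1}^{\,c})\;\le\;K\cdot\mathbb P(\tau=t+1).$$

We sum over $n\le t<N$. Since $U_{\rho\wedge N}$ is non-negative, and is at least $h(1)$ on $B\cap\{\rho\le N\}$, we obtain

$$h(1)\cdot\mathbb P(B\cap\{\rho\le N\})\;\le\;\mathbb E[U_{\rho\wedge N}]\;\le\;\mathbb E[h(Z_n/M)]+K\cdot\mathbb P(n<\tau<\infty).$$

On $B$ we have $\rho<\infty$, so the left side tends to $h(1)\,\mathbb P(B)$ as $N\to\infty$. Next let $M\to\infty$. Bounded convergence gives $\mathbb E[h(Z_n/M)]\to0$, and hence

$$h(1)\cdot\mathbb P(B)\le K\cdot\mathbb P(n<\tau<\infty).$$

The events $\{n<\tau<\infty\}$ decrease to the empty set as $n\to\infty$. Thus $\mathbb P(B)=0$. ∎

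### 4.3 A One-Step Inequality

**Lemma 4.4.** *Under the assumptions of Theorem 4.2, there is $K>0$ such that, for all $s\in G$ and $a\in A$, the probability $\pi=P(s,a)(\eta<0)$ satisfies*

$$K\pi<1\quad\Longrightarrow\quad\mathbb X_a\eta^+(s)\le\eta(s)-\Delta(s)+K\pi\,\eta(s).$$

*Proof.* Let $\delta\in(0,1]$ be a lower bound on the non-zero point masses of the constructs on $L$. Apply Definition 3.2 to each sampling distribution, each polynomial $\eta(\ell,\cdot)$ and each index $i$. This yields finitely many pairs $(C_1,C_2)$. Choose $K$ at least as large as $1/\delta$, every $1/C_1$ and every $C_2$.

Suppose $K\pi<1$. In forms 1 and 2 of Definition 3.1, $\pi<\delta$ forces $\pi=0$, so $\mathbb X_a\eta^-(s)=0$. In form 3 we have $\pi<C_1$, so (1) and (2) give $\mathbb X_a\eta^-(s)\le C_2\pi\,\mathbb X_a\eta(s)\le K\pi\,\eta(s)$. In each case, adding this bound to (2) proves the claim, because $\eta^+=\eta+\eta^-$. ∎

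### 4.4 Proof of Theorem 4.2

*Proof.* Fix an initial state and a scheduler, and define

$$Z_t=\eta^+(s_t)+\sum_{u<t}\Delta(s_u),\qquad E_t=\{s_t\in G\}.$$

*Step 1: on almost every violating run, $E_t$ occurs for all large $t$ and $\sup_tZ_t=\infty$.* Almost surely, the run stays in $\mathsf{Inv}$, and every visit to $S_{\mathsf{Any}}$ with $\eta<0$ is followed by a state with $\eta<0$. Take a violating run with these two properties, and a time $m$ from which it avoids $S_{\mathsf{Inf}}$.

If $\eta(s_t)<0$ for some $t\ge m$, then $s_t\notin S_{\mathsf{Fin}}$. So $s_t\in S_{\mathsf{Any}}$, and $\eta(s_{t+1})<0$. By induction the run never returns to $S_{\mathsf{Fin}}$, a contradiction. Hence $s_t\in G$ for all $t\ge m$.

If $Z_t\le M$ for all $t$, then also $\eta^+(s_t)\le M$ for all $t$. Each of the infinitely many visits to $S_{\mathsf{Fin}}$ then adds at least $c(M)>0$ to the sum in $Z_t$, again a contradiction.

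*Step 2: condition (3) holds with $h(z)=z\wedge1$ and the $K$ of Lemma 4.4.* Work on $E_t$, and let $\pi_t=P(s_t,a_t)(\eta<0)$. Then $\pi_t\le\mathbb P(E_{t+1}^{\,c}\mid\mathcal F_t)$. If $Z_t\ge M$ or $K\pi_t\ge1$, the right side of (3) is at least $1$, so (3) holds. Otherwise $\eta(s_t)\le Z_t<M$, and Lemma 4.4 gives

$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\;=\;\mathbb X_{a_t}\eta^+(s_t)+\sum_{u\le t}\Delta(s_u)\;\le\;Z_t+K\pi_tM.$$

Dividing by $M$ yields (3), since $h(Z_{t+1}/M)\le Z_{t+1}/M$ and $h(Z_t/M)=Z_t/M$.

By Step 2 and Lemma 4.3, the behavior found in Step 1 has probability $0$. Hence so does violation. ∎

## 5 From Relative Well-Behavedness to Finite Moments

The proof of Theorem 4.2 is now complete. Only its second step depends on the sampling distributions. In this section we redo that step with a strictly concave cap, which allows a weaker assumption.

**Theorem 5.1.** *Let $\mathcal M$ be a program MDP, and let $\eta$ be a polynomial lazy SSM map for $(S_{\mathsf{Fin}},S_{\mathsf{Inf}})$ of degree at most $k$. If $\int x^{2k}\,dq<\infty$ for every sampling distribution $q$, then $\mathcal M$ satisfies the pair almost surely.*

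### 5.1 Two Inequalities for Centered Increments

**Lemma 5.2.** *Under the assumptions of Theorem 5.1, there is $\kappa>0$ such that, for all $(s,a)$ and $s'\sim P(s,a)$, the variable $D=\eta(s')-\mathbb X_a\eta(s)$ satisfies*

$$\mathbb E[D]=0,\qquad\mathbb E[D^2]\le\kappa\,(\mathbb E[D^-])^2<\infty. \tag{4}$$

*Proof.* If $P(s,a)$ is a point mass, then $D=0$. Otherwise $D$ is a function of one sample from a construct $\mu$. It is either a function on $L$ or a polynomial of degree at most $k$. In both cases it lies in a finite-dimensional subspace of $L^2(\mu)$ that does not depend on $(s,a)$. The $L^1(\mu)$ and $L^2(\mu)$ norms are equivalent on that subspace. The claim follows because $\mathbb E|D|=2\,\mathbb E[D^-]$ and there are finitely many constructs. ∎

We define

$$\psi(x)=\frac1{1+x^+}+(x^-\wedge\kappa).$$

Then $0<\psi\le1+\kappa$. We also have $\psi(x)\le1/(1+x)$ for $x>-1$. Equality holds for $x\ge0$, and for $-1<x<0$ we have $\psi(x)\le1-x\le1/(1+x)$.

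**Lemma 5.3.** *If $D$ satisfies (4), then $\mathbb E[\psi(D)]\ge1$.*

*Proof.* Let $b=\mathbb E[D^+]=\mathbb E[D^-]$. If $b=0$, then $D=0$ and we are done. Otherwise, the Cauchy–Schwarz inequality and (4) give

$$b^2\;\le\;\mathbb E\Bigl[\frac{D^-}{1+D^-/\kappa}\Bigr]\cdot\mathbb E\bigl[D^-(1+D^-/\kappa)\bigr]\;\le\;\mathbb E[D^-\wedge\kappa]\cdot(b+b^2).$$

So $\mathbb E[D^-\wedge\kappa]\ge b/(1+b)$. Jensen's inequality gives $\mathbb E[1/(1+D^+)]\ge1/(1+b)$. Adding the two bounds proves the lemma. ∎

### 5.2 Proof of Theorem 5.1

*Proof.* We keep $Z_t$, $E_t$ and Step 1 from Section 4.4. It remains to verify (3), which we do with $h(z)=z/(1+z)$ and $K=1+\kappa$. Work on $E_t$, and put

$$W_t=1-h(Z_t/M)=\frac M{M+Z_t},\qquad D=\frac{\eta(s_{t+1})-\mathbb X_{a_t}\eta(s_t)}{M+Z_t}.$$

Condition (4) is invariant under positive scaling. By Lemma 5.2, $D$ therefore satisfies it conditionally on $\mathcal F_t$.

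If $s_{t+1}\in G$, then (2) gives

$$Z_{t+1}-Z_t=\eta(s_{t+1})-\eta(s_t)+\Delta(s_t)\le(M+Z_t)D.$$

Hence $0<M+Z_{t+1}\le(M+Z_t)(1+D)$, and so $W_{t+1}\ge W_t/(1+D)\ge W_t\,\psi(D)$. If $s_{t+1}\notin G$, we use $W_t\,\psi(D)\le K$ instead. In both cases,

$$W_t\,\psi(D)\le W_{t+1}+K\cdot\mathbf 1_{E_{t+1}^{\,c}}.$$

Taking conditional expectations and applying Lemma 5.3, we get

$$W_t\le\mathbb E[W_{t+1}\mid\mathcal F_t]+K\cdot\mathbb P(E_{t+1}^{\,c}\mid\mathcal F_t).$$

This is (3), and Lemma 4.3 concludes the proof as before. ∎

### 5.3 Comparing the Two Assumptions

**Proposition 5.4.** *Every relatively well-behaved distribution has finite moments of all orders. The exponential distribution with rate $1$ has finite moments of all orders but is not relatively well-behaved.*

*Proof.* Let $q$ be relatively well-behaved, let $j\geq1$, and take $g(x,y)=y-x^{2j}$. For large $y>0$, the function $f=g(\cdot,y)$ satisfies $q(f<0)\le C_1$. Then (1) gives $\int(x^{2j}-y)^+\,dq\le C_2y$, so $\int x^{2j}\,dq<\infty$.

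Now let $q$ be exponential with rate $1$, whose $j$-th moment is $j!$. Take $g(x,y)=x^2(y-x)$. For $y>0$ and $f=g(\cdot,y)$, we have

$$q(f<0)=e^{-y},\qquad\int f^-\,dq\ge y^2e^{-y},\qquad\int f\,dq=2y-6.$$

Thus (1) would require $y^2\le C_2(2y-6)$ for all large $y$, which is impossible. ∎

## 6 Multi-Dimensional Certificates

For completeness, we derive the multi-dimensional soundness results by the reduction of [12, Section 6].

A *lazy lexicographic SSM map* for $(S_{\mathsf{Fin}},S_{\mathsf{Inf}})$ is a sequence $\eta_1,\ldots,\eta_r$ together with disjoint measurable sets $S_1,\ldots,S_r\subseteq S\setminus S_{\mathsf{Inf}}$ that cover $S_{\mathsf{Fin}}$. Each $\eta_i$ must be a lazy SSM map for the pair $(S_i,\ S_{\mathsf{Inf}}\cup S_1\cup\dots\cup S_{i-1})$.

Let $\mathsf{pt}$ be a measurable priority function from $S$ to a finite subset of $\mathbb N$. Its parity condition asks that the least priority seen infinitely often be even. A *lazy lexicographic progress-measure supermartingale map* consists of a lazy lexicographic SSM map for $(\{\mathsf{pt}=j\},\{\mathsf{pt}<j\})$ for each odd priority $j$.

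**Corollary 6.1.** *Suppose a program MDP admits a certificate of either kind whose components are polynomials of degree at most $k$. Suppose also that its sampling distributions are relatively well-behaved or, more generally, have finite $2k$-th moments. Then it satisfies the corresponding Streett or parity condition almost surely.*

*Proof.* A run violating $(S_{\mathsf{Fin}},S_{\mathsf{Inf}})$ visits some $S_i$ infinitely often. For the least such $i$, it violates the pair certified by $\eta_i$. Each of these finitely many events is null by Theorem 4.2 or 5.1.

A run violating the parity condition violates $(\{\mathsf{pt}=j\},\{\mathsf{pt}<j\})$, where $j$ is the least priority it sees infinitely often. Since $j$ is odd, the first case applies. ∎

## 7 Related Work

The closest work is [12]. Theorem 4.2 and its definitions come from there, as does the observation in Step 1 that a violating run eventually keeps $\eta$ non-negative. Equivalence of norms, which we use in Lemma 5.2, is used there to show that bounded-support distributions are relatively well-behaved. Stability at negativity was introduced in [13]. The $\varepsilon$-fixing of that paper replaces negative values by a constant, and it is a precursor of our charging a fixed price $K$ for an exit. The antitone ranking condition is from [8].

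Adding back the expected decrease is a standard device for ranking supermartingales. Stopping at a high level $M$ is the idea behind Ville's maximal inequality [14], and it appears in termination proofs such as [7, 10]. When $K\pi_t<1$, Lemma 4.4 gives $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le(1+K\pi_t)Z_t$ on $E_t$. This is an almost-supermartingale inequality in the sense of Robbins and Siegmund [11], whose convergence theorem underlies the original Streett supermartingales [1]. One could finish the proof from there using that theorem and Lévy's conditional Borel–Cantelli lemma. Lemma 4.3 replaces both by a single sum.

Condition (4), a uniform bound on the ratio of the $L^2$ and $L^1$ norms of increments, is the classical Marcinkiewicz–Zygmund condition. Gundy [6] and Davis [5] studied martingales under it; see also Bramson, Quastel and Rosenthal [2]. That literature shows that such martingales almost surely either converge or oscillate unboundedly in both directions. Theorem 5.1 brings this phenomenon to lazy certificates, with a direct proof that does not invoke those results.

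## 8 Conclusion

We proved the soundness of polynomial lazy SSMs over program MDPs with relatively well-behaved sampling distributions by one capped inequality and a telescoping sum. A second choice of cap shows that, for certificates of degree $k$, finite $2k$-th moments of the sampling distributions already suffice.
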